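\documentclass[12pt, reqno]{amsart}
\usepackage{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}

\title{A Direct Proof that Parallel Learning is ESS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A learner that owns several programs can run them one after another or all at once.
Mondal and Ghosh argued that the second strategy is evolutionarily stable whenever
the first cannot accept everything that the programs accept.
We derive this from the definitions by one chain of inclusions, with no halting oracle,
no description of the sequential language, and no measure theory.
Their argument tacitly assumes that the rivals of the parallel learner are sequential
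and own the same programs. With no restriction on the rivals the statement is false,
as we show by examples. Our theorem covers their setting and a wider class of rivals.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

An organism that can handle more situations than its neighbours has an advantage over them.
Mondal and Ghosh \cite{mg} model such an organism by a collection of Turing machine programs,
and the situations it can handle by the strings it accepts.
Their main result \cite[Theorem 5.2]{mg} says that running the programs in parallel is an
\emph{evolutionarily stable strategy} (ESS), provided that no way of running them
one after another makes full use of them.

Two lines of earlier work meet here. In the theory of computation, machines are run side by side
to recognize the union of their languages \cite{sipser}.
In game theory, a strict Nash equilibrium is an ESS \cite{msp,weibull}, and when the payoff is a
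difference of two individual scores, the best reply does not depend on the opponent;
see Duersch, Oechssler and Schipper \cite[Proposition 1]{dos}.

The proof in \cite{mg}, the only one we know of, rests on four preliminary theorems.
These describe the sequential language through a halting oracle (Theorem 3.1 there),
determine the parallel language (3.3), compare the two (4.1), and compute payoffs by splitting
a measure (5.1). This raises a question:

\emph{How much must be known about a rival to see that it cannot invade?}

It is enough to know that the rival misses something, and the hypothesis of the theorem
already says so. No sequential computation has to be examined.
We keep two ideas from \cite{mg}: a looping machine does not block the machines beside it,
and a strictly larger language gives a strict Nash equilibrium.
Each takes a line or two to prove. The simplification consists in removing everything else.

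Section \ref{models} defines the learners.
Section \ref{comparison} gives two examples, which serve only to mark the limits of the theorem.
In Section \ref{evolution} we use them to show that the printed statement in \cite{mg}
needs restrictions on the rivals, as its proof assumes. We then prove the main result,
Theorem \ref{main}. That proof uses only the definitions and can be read without any other theorem.

\section{Models of the Learner}\label{models}

The models are those of \cite[Section 3]{mg}. Inputs are nonempty strings over a finite
alphabet $\Sigma$. A \emph{rule table} $r$ is a Turing machine program.
On each input it accepts, rejects or runs forever, and $C(r)$ is the set of inputs it accepts.

\begin{definition}\label{learner}
\textbf{Learners and Completeness.}

A learner $S$ owns a finite set $R(S)$ of rule tables and accepts a language $C(S)$ with
$$
C(S) \subseteq A(S), \qquad \text{where } A(S) = \bigcup_{r \in R(S)} C(r).
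$$
It is complete if $C(S) = A(S)$, and incomplete if $C(S) \subsetneq A(S)$.
\end{definition}

Learning adds tables to $R(S)$. The theorem compares learners at a single moment,
so we keep the tables fixed.

\begin{definition}\label{tandem}
\textbf{Tandem Learner.}

A tandem, or sequential, learner chooses an untried table and runs it on the input until it halts.
If the table accepts, so does the learner. Otherwise the learner repeats this step
as long as untried tables remain.
\end{definition}

The way of choosing is left open in \cite{mg}. We allow any terminating algorithm,
which may look at the input. A fixed order is a special case.
Theorem \ref{main} does not depend on this convention.

\begin{definition}\label{parallel}
\textbf{Parallel Learner.}

A parallel learner runs each of its tables on a separate machine with its own copy of the input.
A monitor accepts as soon as one of these machines reports acceptance.
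\end{definition}

\section{Comparisons of the Learners}\label{comparison}

A parallel learner can be beaten by a rival with better tables.
The example below uses Kleene's construction of recursively inseparable sets \cite{kleene}.
It also shows that there are tables on which no complete tandem learner is possible.

\begin{theorem}\label{better}
\textbf{A Tandem Learner with Other Tables Can Accept More.}

There are sets of tables $R$ and $Q$, neither admitting a complete tandem learner, such that
$C(P) \subsetneq C(T)$ for the parallel learner $P$ on $R$ and every tandem learner $T$ on $Q$.
\end{theorem}

\begin{proof}
Let $\Sigma = \{a,b\}$, and let $(\varphi_x)_{x \in \Sigma^*}$ be a standard enumeration of the
partial computable functions from $\Sigma^*$ to $\{0,1\}$.
Take $R = \{r_0,r_1\}$ and $Q = \{q_0,q_1\}$, where
$$
C(r_i) = \{ax : \varphi_x(x) = i\}, \qquad
C(q_i) = a\Sigma^* \cup \{bx : \varphi_x(x) = i\},
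$$
and each table runs forever on the inputs it does not accept.

Given a tandem learner on $R$, let $f(x)$ be the index of the first table it chooses on input $ax$.
Since $f$ is total and computable, $1-f = \varphi_e$ for some $e$.
On input $ae$ the chosen table $r_{f(e)}$ runs forever, although $r_{1-f(e)}$ accepts.
So the learner is incomplete. The same argument with the inputs $bx$ applies to $Q$.

Finally, $T$ accepts all of $a\Sigma^*$, whichever table it chooses first.
On the other hand $C(P) \subsetneq a\Sigma^*$, because $\varphi_x(x)$ is undefined for some $x$.
\end{proof}

A parallel learner can also be matched on its own tables, by the textbook method of
interleaving \cite{sipser}.

\begin{theorem}\label{interleave}
\textbf{A Single Machine Can Be Complete.}

Every finite set of tables admits a complete learner that uses one machine.
\end{theorem}

\begin{proof}
Simulate one step of each unfinished table in turn, repeatedly, and accept when one of them accepts.
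Every accepting computation is finite, so it is eventually carried out unless another accepts first.
\end{proof}

This learner is not tandem, since it leaves a table before that table has halted.

\section{Parallel Learners and Evolution}\label{evolution}

Let $\mathcal{S}$ be any set of learners, finite or infinite, regarded as the strategies of a game.

\begin{definition}\label{payoff}
\textbf{Utility and Payoff.}

A utility is a real function $\mathcal{U}$ on the languages $C(S)$, $S \in \mathcal{S}$, such that
$X \subsetneq Y$ implies $\mathcal{U}(X) < \mathcal{U}(Y)$. The payoff of $S$ against $T$ is
$$
E(S,T) = \mathcal{U}(C(S)) - \mathcal{U}(C(T)).
$$
\end{definition}

The utility measures of \cite[Definition 5.1]{mg} are real-valued measures that vanish only on
the empty set. As recorded in that definition, they have the property above.

\begin{definition}\label{ess}
\textbf{Evolutionary Stability \cite{msp}.}

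A strategy $S$ is an ESS if every $T \in \mathcal{S} \setminus \{S\}$ satisfies one of the following:
\begin{enumerate}
\item $E(S,S) > E(T,S)$;
\item $E(S,S) = E(T,S)$ and $E(S,T) > E(T,T)$.
\end{enumerate}
If every such $T$ satisfies the first condition, $S$ is a strict Nash equilibrium.
\end{definition}

As printed, \cite[Theorem 5.2]{mg} asserts that a parallel $P \in \mathcal{S}$ is an ESS whenever
none of the sets $R(S)$, $S \in \mathcal{S}$, admits a complete tandem learner.
Its proof compares $P$ only with tandem learners on the same tables.
Neither of these two restrictions can simply be dropped, whatever the utility:
\begin{itemize}
\item Let $\mathcal{S} = \{P,T\}$, with $P$ and $T$ from Theorem \ref{better}.
The rival is tandem but has other tables, and $E(T,P) > 0 = E(P,P)$.
\item Let $\mathcal{S} = \{P,D\}$, with the same $P$ and with $D$ the learner of
Theorem \ref{interleave} on $R(P)$. The rival has the same tables but is not tandem.
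Here $C(D) = C(P)$, so all payoffs are zero.
\end{itemize}
In both cases the printed hypothesis holds and $P$ is not an ESS.

We now prove the theorem, with the two restrictions stated and weakened.

\begin{theorem}\label{main}
\textbf{The Parallel Learner is an ESS.}

Let $P \in \mathcal{S}$ be parallel. Suppose that every other $T \in \mathcal{S}$ is incomplete
and has $A(T) \subseteq A(P)$. Then $P$ is a strict Nash equilibrium, and hence an ESS.

In particular, this holds if the other strategies are tandem learners on the tables of $P$
and no complete tandem learner on those tables is possible.
\end{theorem}

\begin{proof}
If a table of $P$ accepts a string, then so does $P$, because the machine running that table
waits for no other. Hence, for every $T \ne P$,
$$
C(T) \subsetneq A(T) \subseteq A(P) \subseteq C(P),
$$
and so $E(T,P) = \mathcal{U}(C(T)) - \mathcal{U}(C(P)) < 0 = E(P,P)$.
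\end{proof}

When all learners own the same tables, the hypothesis is also necessary:
a complete rival accepts the same language as $P$ and ties with it, as $D$ did above.
In that setting, $P$ is an ESS if and only if it is the only complete member of $\mathcal{S}$.

Bypassing the sequential language also avoids a faulty step.
The proof of \cite[Theorem 3.1]{mg} identifies that language with the set of strings
that some table accepts and on which every table halts.
But take one table that accepts everything and one that never halts.
That set is empty, while the learner that tries the tables in this order accepts everything.

\section{Summary}\label{summary}

The evolutionary stability of the parallel learner follows from one chain of inclusions
and the monotonicity of utility. The argument covers the tandem rivals considered by
Mondal and Ghosh, and applies equally to incomplete rivals of any design whose tables
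accept nothing new. A rival with better tables can win, and a complete rival with the
same tables ties.

\end{document}
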